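# Exact Warning Times for Vertical Collision Avoidance Games with Altitude Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The verified ACAS X games of Cleaveland, Mitsch, and Platzer let the intruder maneuver, but tell the ownship the intruder's exact altitude and vertical rate. We determine what any deterministic logic can guarantee when it receives only altitude reports with adversarial error at most $\delta$. The ownship and intruder have vertical acceleration bounds $a>c$ and no climb rate limits. They must be more than $h$ apart vertically at a known instant of conflict.

A scalar recursion gives the exact warning time needed to resolve every encounter. This time is at least $\sqrt{2h/(a-c)}+\kappa\sqrt{c\delta}/(a-c)$, with equality up to $O(\delta)$, for an explicit $\kappa\in[\sqrt2,2]$ depending on $a/c$. Estimating the rate and committing to one advisory is exactly optimal if $a\ge2c$, and is never optimal if $a\le3c/2$. The lower bounds apply to protected zones of any radius. For small errors and nearly level encounters, so do the upper bounds.

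## 1 Introduction

An airborne collision avoidance system should stay silent for as long as it safely can. How long that is depends on what the intruder can do and on how well it is observed. The two effects interact. The vertical rate of a steady intruder can be recovered from a long record of inaccurate altitudes, whereas a maneuvering intruder makes old reports obsolete. This article determines the cost of that interaction in a worst-case model.

### 1.1 Collision Avoidance Games in ACAS X

ACAS X advises the pilot of the *ownship* to climb or descend. Its purpose is to prevent a near mid-air collision (NMAC), in which an *intruder* enters a puck of radius $r_p$ and half-height $h$ around the ownship.

Cleaveland, Mitsch, and Platzer [1] verify safe advisories against an intruder whose vertical acceleration is bounded by $c$. Their ownship has a larger bound $a$. It spends $c$ on compensating for the intruder and the rest on gaining separation. Separation at the instant of conflict can therefore be guaranteed whenever the warning time exceeds
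$$T_*=\sqrt{2h/(a-c)}.$$

Their ownship need not observe the intruder's acceleration, but it knows the intruder's altitude and rate exactly. We ask how far the guarantee can be extended when it sees only the altitude, to within $\delta$. Against a steady intruder observed for long enough, it suffices to enlarge $h$ by slightly more than $\delta$. Against the intruder of [1], no correction of order $\delta$ suffices.

### 1.2 Warning Time under Altitude Error

We consider deterministic logics, adversarial errors, a known instant of conflict, and no rate limits or pilot delay. Let $T_n$ be the infimal warning time for logics that use all reports up to the alert and at most $n$ reports, at fixed times, after it. Thus $T_0$ corresponds to committing at the alert, and $T_\infty$ to unrestricted feedback.

* **Exact solution.** A scalar recursion characterizes every $T_n$. Finitely many linear tests suffice for any larger warning time (Theorems 1 and 2).
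* **Single advisories.** We have $T_\infty=T_0$ if $a\ge2c$, and also if $a>3c/2$ and $\delta$ is small. If $a\le3c/2$, then $T_1<T_0$ for every $\delta>0$ (Theorem 3).
* **A sharp square-root law.** We have $T_n\ge T_*+\kappa_n\sqrt{c\delta}/(a-c)$, with equality up to $O(\delta)$ and explicit $\kappa_n$. As $a\downarrow c$, attaining the best constant takes $\log_2\frac{c}{a-c}+O(1)$ reports after the alert (Theorem 4).
* **Infinite-time safety.** For small $\delta$ and nearly level encounters, the same thresholds govern separation at all times after the conflict begins (Theorem 5).

The value of $T_0$ is essentially the known limit on differentiating a noisy signal [4]. That limit does not settle the game, because the ownship can *probe*. An intruder that wants to keep blocking a climb must accelerate, and doing so uses up its room to hide in the error band. Our main contribution is a lower bound that accounts for every way of probing.

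Section 2 sets up the model. Sections 3 and 4 construct the strategies of the ownship and the intruder. Sections 5–7 derive the consequences, and Sections 8–10 discuss scope and earlier work.

## 2 Overview of the Modeling Approach

### 2.1 Dynamics

Fix $a>c>0$ and $h,\delta>0$. Let $\tau$ be the time remaining until horizontal separation is lost, so that $\tau$ *decreases* during an encounter. An intruder *flight* is an altitude function $p:[0,\infty)\to\mathbb R$ with $c$-Lipschitz derivative.

The ownship flies level at altitude $0$ until the alert at $\tau=T$. It then has vertical acceleration $a\alpha(\tau)$, where $\alpha$ is measurable and $|\alpha|\le1$. If it stopped accelerating at time $\tau$, its altitude at the conflict would be
$$z(\tau)=\int_{\min(\tau,T)}^{T}a\rho\,\alpha(\rho)\,d\rho .$$
Its actual altitude at the conflict is $z(0)$.

### 2.2 Reports and Logics

**Definition 1 (Safe logic).** A *logic* assigns a control $\alpha$ to each report function $m:[0,\infty)\to\mathbb R$. For every $\tau$, the control on $(\tau,T)$ may depend only on $m$ on $(\tau,\infty)$. The logic is *safe* if $|z(0)-p(0)|>h$ for every flight $p$ and every $m$ with $|m-p|\le\delta$.

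An *$n$-report logic* ignores $m$ below $T$, except at $n$ times fixed in advance. For $n=\infty$ there is no restriction. We write $T_n$ for the infimum of the $T$ that admit a safe $n$-report logic.

For $r_p=0$ and positive closure rate, this is the NMAC condition of [1]. For $r_p>0$ it is necessary for avoiding an NMAC, so our lower bounds remain valid.

Rescaling time makes $c=1$. We use this normalization everywhere except in the statements of Theorems 3–5 and in Sections 8–10. Put $b=a/c-1$ and $x_+=\max(x,0)$. We assume $aT^2>2h$, since otherwise $p=m=0$ defeats every logic. Define
$$A(\tau)=a\min(\tau,T)^2-2h,\qquad X=A(T)>0,\qquad \Lambda=\sqrt{X+2\delta}.$$

### 2.3 Schedules

For $\sigma>\rho>0$ and $q=\rho/\sigma$, let
$$\Phi(\sigma,\rho,B)=\delta-\tfrac12\bigl[(1-q)A(\rho)-qB-\rho(\sigma-\rho)\bigr].\tag{1}$$
This function is strictly increasing in $B$.

**Definition 2 (Decisive schedule).** A *schedule* is a sequence $\tau_0>\dots>\tau_N>0$. Its *slacks* are $B_0=2\delta$ and $B_i=\Phi(\tau_{i-1},\tau_i,B_{i-1})$. It is *decisive* if $B_N<0$. It is an *$n$-schedule* if at most $n$ of its times are below $T$.

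Informally, $B_i$ is the width of the part of the error band in which an intruder can still block the current advisory.

The bracket in (1) is the value at $\rho$ of the monic quadratic through $(0,A(\rho))$ and $(\sigma,-B)$. Hence, if $e(\tau)-\tau^2$ is concave,
$$e(0)=A(\rho),\quad e(\sigma)\ge-B\quad\Longrightarrow\quad\Phi(\sigma,\rho,B)\ge\delta-\tfrac12e(\rho).\tag{2}$$
Equality holds if $e$ is a monic quadratic on $[0,\sigma]$ and $e(\sigma)=-B$.

**Lemma 1 (Slack before the alert).** For $\tau\ge T$, the least final slack of a schedule ending at $\tau$ is
$$\beta(\tau)=2\delta-\tfrac12(\Lambda-\tau)_+^2 .$$

*Proof.* The function $e(\tau)=(\Lambda-\tau)_+^2-2\delta$ satisfies $e(0)=X$, $e\ge-\beta$, and $\delta-e/2=\beta$. Induction with (2) gives $B_i\ge\beta(\tau_i)$. Equality is attained by the schedule $(\tau)$ if $\tau\ge\Lambda$, and by $(\Lambda,\tau)$ otherwise. ∎

## 3 Safety with a Decisive Schedule

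### 3.1 Model of the Ownship

Given a schedule, the logic chooses a sense $w_i=\pm1$ at each $\tau_i$. It starts with $w_0=1$. For $i\ge1$, with $q=\tau_i/\tau_{i-1}$, it computes
$$C_i=m(\tau_{i-1})+w_{i-1}\bigl(\delta-\tfrac12B_{i-1}\bigr),\qquad M_i=qC_i+(1-q)z(\tau_i).$$
It chooses $w_i=1$ if $m(\tau_i)\le M_i$, and $w_i=-1$ otherwise. After the alert, $\alpha$ is the most recently chosen sense, or $0$ if none has been chosen.

### 3.2 Correctness

**Theorem 1 (Upper bound).** The logic of a decisive $n$-schedule is a safe $n$-report logic.

*Proof.* Fix $p$ and $m$ with $|m-p|\le\delta$. Call the sense $w$ *blocked at* $\tau$ if $w(p(0)-z(\tau))\ge A(\tau)/2$. Following an unblocked sense until the conflict gives $w(z(0)-p(0))>h$. While the ownship follows $w$, or waits for the alert, $wz+A/2$ is constant. So whether $w$ is blocked does not change during that time.

We prove the invariant
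$$w_i\text{ is blocked at }\tau_i\quad\Longrightarrow\quad w_i\bigl(p(\tau_i)-m(\tau_i)\bigr)\ge\delta-B_i .$$
For $i=0$ it follows from the error bound. Let $i\ge1$ and suppose that $w_i$ is blocked. Then
$$w_i\bigl(p(\tau_{i-1})-C_i\bigr)\ge-\tfrac12B_{i-1}.$$
This follows from the induction hypothesis if $w_i=w_{i-1}$, and from the error bound if $w_i=-w_{i-1}$.

The value $p(\tau_i)$ differs from $q\,p(\tau_{i-1})+(1-q)p(0)$ by at most $\tau_i(\tau_{i-1}-\tau_i)/2$. Therefore
$$w_i\bigl(p(\tau_i)-M_i\bigr)\ge\tfrac12\bigl[(1-q)A(\tau_i)-qB_{i-1}-\tau_i(\tau_{i-1}-\tau_i)\bigr]=\delta-B_i .$$
Since $w_i(M_i-m(\tau_i))\ge0$, the invariant follows. As $B_N<0$, the error bound now shows that $w_N$ is unblocked. ∎

## 4 Collision without a Decisive Schedule

### 4.1 Model of the Intruder

The intruder will fly a copy of the ownship's control with its time axis distorted, in part ahead of the ownship. The reports show only the part of this flight that the ownship's past determines. The remainder must fit in the error band.

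**Definition 3 (Profile).** A *profile* is a continuous, concave, strictly increasing function $\lambda:[0,X]\to[0,\infty)$ such that $D(x)=\lambda(x)^2-x$ is nondecreasing with values in $[0,2\delta]$. Put
$$e(x,\tau)=(\lambda(x)-\tau)_+^2-D(x).$$
The profile *hides at* a time $\tau$ with $A(\tau)>0$ if
$$e(x,\tau)\ge\tfrac12e(A(\tau),\tau)-\delta\qquad\text{for }0\le x\le A(\tau).$$

Profiles are absolutely continuous. Given a control $\alpha$, let $\bar\alpha(x)=\alpha\bigl(\sqrt{(x+2h)/a}\bigr)$ and define
$$p(\tau)=\tfrac12\int_0^X\bar\alpha(x)\,\partial_xe(x,\tau)\,dx,\qquad \mu(\tau)=\tfrac12\int_{A(\tau)_+}^X\bar\alpha(x)\,\partial_xe(x,\tau)\,dx .$$
The value $\mu(\tau)$ depends only on $\alpha$ on $(\tau,T)$. It is $0$ for $\tau\ge T$, and equals $p(\tau)$ when $A(\tau)\le0$.

**Lemma 2 (The imitating flight).** For every $\alpha$, the function $p$ is a flight with $|p'(\tau)|\le(\Lambda-\tau)_+$ and $|z(0)-p(0)|\le h$. If the profile hides at $\tau$, then $|p(\tau)-\mu(\tau)|\le\delta$.

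*Proof.* We have $p'(\tau)=-\int_{\{\lambda>\tau\}}\bar\alpha\lambda'\,dx$ and $\lambda\le\Lambda$. Thus $p'$ is 1-Lipschitz and obeys the stated bound. Since $e(x,0)=x$,
$$p(0)=\tfrac12\int_0^X\bar\alpha\,dx=\int_{\sqrt{2h/a}}^{T}a\rho\,\alpha(\rho)\,d\rho ,$$
which is within $h$ of $z(0)$.

Where $\lambda\le\tau$, the function $e(\cdot,\tau)=-D$ is nonincreasing. Where $\lambda\ge\tau$, it equals $x-2\tau\lambda(x)+\tau^2$ and is convex. So it is first nonincreasing and then nondecreasing, and its total variation on $[0,A(\tau)]$ is
$$e(0,\tau)+e(A(\tau),\tau)-2\min_{0\le x\le A(\tau)}e(x,\tau).$$
The first term is at most $0$. If the profile hides at $\tau$, the other two sum to at most $2\delta$. Finally, $|p(\tau)-\mu(\tau)|$ is at most half of this variation. ∎

### 4.2 Construction of the Profile

**Lemma 3 (Hiding).** Suppose that no $n$-schedule is decisive. Let $G$ be a finite set of times at which $A>0$, at most $n$ of them below $T$. Then some profile hides at every time in $G$.

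*Proof.* If $\sqrt X\le T+\sqrt{2\delta}$, take $\lambda(x)=\sqrt x$. Then $e\ge0$. Also $e(A(\tau),\tau)\le2\delta$, because $\sqrt{A(\tau)}-\tau$ is largest at $T$. So this profile hides.

From now on assume $\sqrt X>T+\sqrt{2\delta}$, which gives $\beta(T)<\delta$.

*Step 1: attainable slacks.* For $\tau>T$ put $\beta_j(\tau)=\beta(\tau)$. For $\tau\le T$ let $\beta_j(\tau)$ be the infimum of the final slacks of $j$-schedules ending in $[\tau,T]$. Then $\beta_j(\tau)$ is nondecreasing in $\tau$, nonincreasing in $j$, at most $2\delta$, and less than $\delta$ for $\tau\le T$. By hypothesis it is nonnegative for $j\le n$. We claim that
$$\beta_{j+1}(\rho)\le\Phi(\sigma,\rho,\beta_j(\sigma))\qquad(j<n,\ \rho<T,\ \rho<\sigma).\tag{3}$$
If $\sigma>T$, append $\rho$ to the schedule of Lemma 1. If $\sigma\le T$, the bracket in (1) is
$$(1-q)\bigl(\rho(a\rho-\sigma)-2h\bigr)-qB.$$
If $a\rho\le\sigma$, the right side of (3) is at least $\delta$, and (3) holds. Otherwise, take any $j$-schedule ending at some $\nu\sigma\in[\sigma,T]$ and append $\nu\rho$. Replacing $(\sigma,\rho)$ by $(\nu\sigma,\nu\rho)$ preserves $q$ and does not decrease the bracket. Taking the infimum proves (3).

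*Step 2: cutting the profile.* Start with $\lambda(x)=\sqrt{x+2\delta}$ and process the times $\rho\in G$ in decreasing order. Using the current profile, put
$$B_\rho=\delta-\tfrac12e(A(\rho),\rho).$$
Step 3 will show that $B_\rho\ge0$.

As a function of $l=\lambda(x)\ge0$, the value $e(x,\rho)=x-l^2+(l-\rho)_+^2$ is strictly decreasing. It equals $-B_\rho$ when $l$ is
$$\lambda_\rho(x)=\begin{cases}\sqrt{x+B_\rho}&\text{if }x+B_\rho\le\rho^2,\\[2pt] (x+B_\rho+\rho^2)/(2\rho)&\text{otherwise.}\end{cases}$$
This function is concave and strictly increasing. Moreover,
$$\lambda_\rho(x)^2-x=B_\rho+(x+B_\rho-\rho^2)_+^2/(4\rho^2)$$
is nonnegative and nondecreasing.

Replace $\lambda$ by $\min(\lambda,\lambda_\rho)$ on $[0,A(\rho)]$. Since $e\ge-2\delta$, we already had $e(A(\rho),\rho)\ge-B_\rho$, so the value at $A(\rho)$ is unchanged. The left derivative there can only increase, so the result is concave and is again a profile. It hides at $\rho$. Later cuts only raise $e$ and leave $\lambda(A(\rho))$ unchanged, so it continues to hide at $\rho$.

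*Step 3: the cuts are possible.* We show inductively that $B_\rho\ge\beta_j(\rho)\ge0$, where $j=|G\cap[\rho,T)|$. For $\rho\ge T$ we have $B_\rho=\beta(\rho)$, because $\lambda(X)=\Lambda$ never changes.

Let $\rho<T$, $x=A(\rho)$, and $l=\lambda(x)$. If $l\le\rho$, then $B_\rho\ge\delta$, which suffices. If $l>\rho$, there are two possibilities.

* No cut has changed $\lambda(x)$. Put $s=l$, so that $-e(x,s)=2\delta$.
* We have $l=\lambda_\sigma(x)$ for a previously processed $\sigma$. Put $s=\min(\sigma,l)$. Since $e(x,\cdot)$ is constant on $[l,\infty)$, we get $-e(x,s)=B_\sigma\ge\beta_{j-1}(\sigma)$.

In both cases $s>\rho$ and $-e(x,s)\ge\beta_{j-1}(s)$, and $e(x,\cdot)$ is a monic quadratic on $[0,s]$. The equality case of (2), followed by (3), gives
$$B_\rho=\Phi(s,\rho,-e(x,s))\ge\Phi(s,\rho,\beta_{j-1}(s))\ge\beta_j(\rho).\qquad∎$$

**Theorem 2 (Matching lower bound).** Let $0\le n\le\infty$. If no $n$-schedule is decisive for $T$, then every $n$-report logic with warning time $T'<T$ suffers an NMAC, in an encounter whose reports are all $0$ up to the alert. Consequently,
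$$T_n=\inf\{T:\text{some $n$-schedule is decisive for }T\}.$$

*Proof.* We first defeat any $n$-report logic with warning time $T$, allowing an error $\delta'>\delta$. Put $\varepsilon=(\delta'-\delta)/\Lambda$. Choose a finite grid $\sigma_0>\sigma_1>\cdots$ that runs from $\sigma_0\ge\max(T,\Lambda)$ to $T$ in steps of at most $\varepsilon$. If $n=\infty$, continue in such steps to within $\varepsilon$ of $0$. Otherwise add the logic's report times. Apply Lemma 3 to the grid points at which $A>0$.

Define $m=0$ above $\sigma_0$, and $m=\mu(\sigma_i)$ on $(\sigma_{i+1},\sigma_i]$, holding the last value down to $0$. This is not circular: $m$ on $(\sigma_i,\infty)$ determines $\alpha$ on $(\sigma_i,T)$, which determines $\mu(\sigma_i)$.

Let $p$ be the flight associated with the resulting $\alpha$. By Lemma 2 it causes an NMAC, and $|m-p|\le\delta+\Lambda\varepsilon=\delta'$ at every time that the logic reads. At the ignored times, replace $m$ by $p$. This does not alter $\alpha$.

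Now take a logic with warning time $T'<T$. Stretch time by $\nu=T/T'$ and altitude by $\nu^2$, which preserves accelerations. Defeat the stretched logic with $\delta'=\nu^2\delta$, and scale back. The error is then at most $\delta$, and the miss distance is at most $h/\nu^2$. The formula for $T_n$ follows together with Theorem 1. ∎

The intruder needs no actual foresight. For each logic, the proof produces one fixed flight and one fixed report function.

## 5 Optimality of a Single Advisory

We now ask when it is best to choose a sense at the alert and fly it at full acceleration.

**Theorem 3 (Single advisory).** The time $T_0$ is the positive root of
$$\tfrac12(a-c)T^2=h+\delta+2\sqrt{c\delta}\;T,$$
and a single advisory suffices for every $T>T_0$. Moreover:

1. If $a\ge\frac32c+2\sqrt{c\delta}/T_0$, then $T_\infty=T_0$. This condition holds whenever $a\ge2c$.
2. If $a\le\frac32c$, then $T_1<T_0$.

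*Proof.* Put $\theta=2\sqrt\delta$. By Lemma 1, a decisive 0-schedule exists exactly when $\Lambda>T+\theta$, that is, when $bT^2/2>h+\delta+\theta T$. Theorems 1 and 2 give the first assertions.

Now let $T=T_0$. Then $bT>2\theta$, so $b\ge1$ implies the condition $b-\theta/T\ge\frac12$ of part 1. For $s\ge0$, Lemma 1 gives
$$\beta(T+s)\ge\max(0,\ \theta s-s^2/2),\qquad\beta(T)=0.$$
For $\rho=T-t$ with $0<t<T$, the monic quadratic with $e(0)=A(\rho)$ and $e(\rho)=2\delta$ is
$$e(\rho+\Delta)=\tfrac12\theta^2-2v(\rho)\Delta+\Delta^2,\qquad v(\rho)=\frac{b\rho}2-\frac{h+\delta}\rho .$$
The function $v$ is concave, with $v(T)=\theta$ and $v'(T)=b-\theta/T$.

(1) Here $v(\rho)\le\theta-t/2$. We show inductively that all slacks are nonnegative. Lemma 1 covers times up to the alert. Consider a step to $\rho<T$ from $\sigma=\rho+\Delta$, with previous slack $B$. We have
$$e(\sigma)\ge\tfrac12\theta^2-2\theta\Delta+t\Delta+\Delta^2 .$$
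If $\sigma\le T$, then $\Delta\le t$, so $e(\sigma)\ge\frac12(\theta-2\Delta)^2\ge-B$. If $\sigma=T+s$ with $s>0$, then $\Delta=t+s$ and
$$e(\sigma)+B\ge e(\sigma)+\theta s-\tfrac12s^2\ge\tfrac12(\theta-2t-s)^2+ts\ge0 .$$
In both cases (2) shows that the next slack is nonnegative. No schedule is decisive, so Theorem 2 gives $T_\infty\ge T_0$.

(2) Take $t=\theta/2<T$ and the schedule $(T+\theta,T,T-t)$, for which $B_1=0$. Using $h+\delta=bT^2/2-\theta T$ and $b\le\frac12$, we get
$$\theta-v(\rho)=bt+\frac{t(bt-2\theta)}{2\rho}<\frac\theta4 .$$
Hence $e(T)=\frac34\theta^2-\theta v(\rho)<0$, and
$$B_2=\Phi(T,\rho,0)<\Phi(T,\rho,-e(T))=0.$$
By continuity, $(T+\theta,T,T-\theta/2)$ remains decisive for slightly smaller $T$. ∎

## 6 The Square-Root Law for a Maneuvering Intruder

### 6.1 Formulation of the Constants

**Definition 4.** With $b=a/c-1$, put $g_0=0$ and
$$u_j=(1-2bg_j)_+,\qquad g_{j+1}=2g_j+\frac{u_j^2}{1+b+bu_j},\qquad \gamma_j=2^{-j}\bigl(\tfrac12+g_j\bigr).$$
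For $0\le n\le\infty$, let $\kappa_n=\min_{j\le n}\sqrt{2/\gamma_j}$.

The $u_j$ are nonincreasing and eventually zero, and
$$\gamma_{j+1}-\gamma_j=2^{-j-1}\Bigl(\frac{u_j^2}{1+b+bu_j}-\frac12\Bigr).$$
Let $n_*$ be the first $j$ with $2u_j^2\le1+b+bu_j$. Then $\kappa_n$ decreases strictly until $n_*$ and is constant afterwards. Since $g_j\le2^j-1$, we have $\sqrt2\le\kappa_n\le\kappa_0=2$. If $a\ge3c/2$, then $n_*=0$. Otherwise $\kappa_1^2=8(2a-c)/(2a+c)$.

As $b\to0$, each $g_j$ tends to $2^j-1$, so $\kappa_\infty\to\sqrt2$. The bounds $2^{j-1}/(1+2b)\le g_j\le2^j$ for $j\ge1$ give $n_*=\log_2(1/b)+O(1)$.

The recursion solves the following maximization. For $k\ge0$,
$$\max_{0\le\Delta\le k/b}\bigl[2(k-b\Delta)\Delta-\Delta^2+2g_j(k-b\Delta)^2\bigr]=g_{j+1}k^2 .\tag{4}$$
Indeed, the bracket equals $2g_jk^2+(1-2bg_j)\Delta(2k-b\Delta)-(1+b)\Delta^2$. It is largest at $\Delta=u_jk/(1+b+bu_j)$.

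### 6.2 The Sharp Bound

**Theorem 4 (Square-root law).** For every $0\le n\le\infty$ and every $\delta>0$,
$$T_n\ \ge\ \sqrt{\frac{2h}{a-c}}+\kappa_n\frac{\sqrt{c\delta}}{a-c}.$$
For fixed $a,c,h$, the two sides differ by $O(\delta)$ as $\delta\to0$.

*Proof.* Put $K(\rho)=b(\rho-T_*)$ and
$$\hat K(\rho)=\frac{b\rho^2-2h}{2\rho}=K(\rho)-\frac{b(\rho-T_*)^2}{2\rho}\le K(\rho).$$
Write $E_i=2\delta-B_i$ and $\Delta_i=\tau_{i-1}-\tau_i$. For $\tau_i\le T$, recursion (1) becomes
$$E_i=\delta+\frac{\tau_i}{2\tau_{i-1}}\bigl[2\hat K(\tau_i)\Delta_i-\Delta_i^2-B_{i-1}\bigr].\tag{5}$$

*Lower bound.* Let $k=\kappa_n\sqrt\delta$ and $T=T_*+k/b$. Then $k^2\ge2\delta$, and $\gamma_jk^2\le2\delta$ for $j\le n$. Also
$$\Lambda^2=T^2+2T\hat K(T)+2\delta\le(T+k)^2.$$
By Lemma 1, at any time $T+s$ with $s\ge0$ we therefore have $E\le(k-s)_+^2/2\le2\delta$.

Suppose that a decisive $n$-schedule exists. Truncate it at its first negative slack, so that $E_N>2\delta$. Let $\ell$ be the last index with $\tau_\ell\ge T$ or $B_\ell\ge\delta$. Index $0$ qualifies and $N$ does not, so $1\le N-\ell\le n$.

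For $i>\ell$ the bracket in (5) is positive. Since $B_{i-1}\ge0$, this forces $T_*<\tau_i<T$ and
$$E_i\le\tfrac12\bigl(E_{i-1}+2K(\tau_i)\Delta_i-\Delta_i^2\bigr).$$
Repeated use of (4) yields
$$E_N\le2^{-(N-i)}\bigl(E_i+g_{N-i}K(\tau_i)^2\bigr)\qquad(\ell\le i\le N).\tag{6}$$
If $\tau_\ell<T$, then $E_\ell\le\delta\le k^2/2$ and $0<K(\tau_\ell)\le k$. Thus $E_N\le\gamma_{N-\ell}k^2\le2\delta$, a contradiction.

Otherwise write $\tau_\ell=T+s$, $\tau_{\ell+1}=T-t$, and $j=N-\ell-1$. Applying (6) at $\ell+1$ gives
$$E_N\le2^{-j-1}\bigl[F(s,t)+2g_j(k-bt)^2\bigr],$$
where
$$F(s,t)=\tfrac12(k-s)_+^2+2(k-bt)(s+t)-(s+t)^2 .$$
The derivative $\partial_sF$ is $k-2at-s$ for $s\le k$ and is negative for $s>k$. So $F$ is largest at $s=(k-2at)_+$.

* If $t\ge k/(2a)$, this is $s=0$, and (4) gives $E_N\le\gamma_{j+1}k^2$.
* If $t\le k/(2a)$, the maximum of $F$ is $a^2t^2+(k-bt)^2$, so the bound on $E_N$ is convex in $t$. It equals $\gamma_jk^2$ at $t=0$ and is at most $\gamma_{j+1}k^2$ at $t=k/(2a)$.

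Again $E_N\le2\delta$, a contradiction. Theorem 2 now gives $T_n\ge T$.

*Upper bound.* Let $J=\min(n,n_*)$, $k=\kappa_n\sqrt\delta+C\delta$, and $T=T_*+k/b$. Begin a schedule with $\Lambda,T$. Add $J$ further times whose gaps are the maximizers in (4) for $j=J-1,\dots,0$, each taken at the current value of $K$. These gaps are positive because $u_j>0$ for $j<n_*$.

As long as $k\le3\sqrt\delta$, the following estimates are uniform in $C\ge0$. We have $\Lambda-T=k+O(\delta)$, so $E=k^2/2+O(\delta^{3/2})$ at the alert. All gaps are $O(\sqrt\delta)$, and $\hat K=K+O(\delta)$ at the later times. By (4) and (5), the final value is
$$E=\gamma_Jk^2+O(\delta^{3/2}),\qquad\text{where}\qquad \gamma_Jk^2\ge2\delta+2\gamma_J\kappa_nC\delta^{3/2}.$$
For a large fixed $C$ and all small $\delta$, the schedule is decisive. ∎

## 7 Infinite-Time Safety for a Nearly Level Intruder

The same thresholds apply to the stronger requirement that vertical separation persist after $\tau=0$. That requirement excludes an NMAC for every $r_p$.

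**Theorem 5 (Infinite-time safety).** Restrict the intruder's vertical speed at the alert to at most $U$, where
$$2\sqrt{c\delta}\le U<(a-c)T_*-2a(T_0-T_*).$$
Let both aircraft fly on after $\tau=0$, and require vertical separation greater than $h$ at all $\tau\le0$. Then the infimal warning time for $n$-report logics is still $T_n$. In particular, this holds for each fixed $U\in(0,\sqrt{2h(a-c)})$ and all sufficiently small $\delta$.

*Proof.* If no $n$-schedule is decisive, then $\beta(T)\ge0$. The flights in Theorem 2 therefore satisfy $|p'(T)|\le(\Lambda-T)_+\le2\sqrt\delta$, and scaling back only reduces this speed. So the lower bound persists.

For the upper bound, take $T>T_n$ so close to $T_n\le T_0$ that $U<bT_*-2a(T-T_*)$. Theorem 4 gives $T>T_*$, and Theorem 2 provides a decisive $n$-schedule. Truncate it at its first negative slack. Then either $\tau_N\ge T$, or (5) gives $\tau_N>T_*$.

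The ownship thus follows its final sense $w$ throughout $(0,T_*)$. At $\tau=0$ its separation in sense $w$ exceeds $h$. Its relative rate in that sense is at least
$$aT_*-a(T-T_*)-(U+T)\ge bT_*-2a(T-T_*)-U>0.$$
Continuing to accelerate in sense $w$ preserves the separation. ∎

## 8 Discussion

The cost of altitude error is substantial at ordinary scales. Take $h=100$ ft, let $a$ be one third of gravitational acceleration, and let $c=a/2$. Theorem 3 then gives the exact threshold for separation at the instant of conflict.

| Error bound $\delta$ | $T_*$ with $h$ replaced by $h+\delta$ | Time needed by the best logic |
|---|---|---|
| exact information | 6.1 s | 6.1 s |
| 12.5 ft | 6.5 s | 10.2 s |
| 50 ft | 7.5 s | 15.8 s |

No tracker, advisory table, or sequence of follow-up advisories can improve the last column in this error model. The lower bounds also persist if the ownship has a rate limit, a response delay, or sampled reports, since these only restrict its logic.

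The upper bounds do not cover rate limits or delays. The lower bounds use adversarial errors, so they do not automatically transfer to random noise or to rounding on a known grid. The proofs have not been machine-checked.

## 9 Related Work

Jeannin et al. [2] verify safe and safeable regions for a steady intruder. Cleaveland, Mitsch, and Platzer [1] extend them to maneuvering intruders. Julian et al. [3] use such regions to check neural networks. These regions are functions of the exact state. Our results instead bound what any logic can achieve from inexact altitudes.

Seeber and Haimovich [4, Proposition 3.1 and Theorem 4.1] show that the optimal worst-case error of a causal differentiator is $2\sqrt{c\delta}$ in our notation, a bound related to Landau's inequality. Lemma 1 uses the same extremal parabola, and we regard the formula for $T_0$ as a consequence of that theory. Theorems 3 and 4 show that this constant determines the cost of small errors in the game precisely when $a\ge3c/2$.

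Shinar and Glizer [5] solve a linear pursuit game with delayed information, and Mudrik and Oshman [6] treat time-varying estimation delays. Our profile $\lambda(x)=\sqrt x$ expresses the familiar idea that noise can imitate delay. It yields only the constant $\sqrt2$, and the sharp bound needs the varying offset $D$. Letting the pursuer imitate the evader's control goes back to Pontryagin [7].

Kumkov and Patsko [8] study pursuit under measurement error through information sets. Hafner and Del Vecchio [9] treat safety with imperfect information for order-preserving systems. Paudel and Borquez [10] compute reachable sets that account for the evolution of estimation error. That a control can also gather information is Feldbaum's dual-control principle [11]. We know of no earlier exact warning time for the game considered here.

## 10 Conclusion and Future Work

Under adversarial altitude error, the maneuvering intruder of [1] imposes an unavoidable square-root increase in warning time. For a known instant of conflict and unrestricted climb rates, we determined the exact threshold, its sharp leading constant, and the number of reports after the alert needed to attain that constant. It remains open to find the corresponding thresholds for rounded altitude reports, for intruders with rate limits, and for a conflict time that the intruder can change.
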